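\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{On the Convergence of Cumulant Closure in Nonlinear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether cumulant closure, a standard way of truncating the moment equations of a nonlinear stochastic system, recovers the stationary moments as its order tends to infinity. We prove that it does not. For every confining scalar cubic drift, and for almost every confining polynomial drift of higher degree, all steady states of all high order closures stay a fixed distance from the true moments. For the isotropic cubic system, in any dimension and at any noise level, we find the error floor exactly. The variance of a real isotropic steady state lies below an explicit barrier at every order, and the largest such variance approaches the barrier like the inverse square of the order. This proves the convergence to a wrong limit that Bender, Karapoulitidis and Klevansky observed numerically in the quartic Dyson--Schwinger equations, and identifies their constant $0.663488\ldots$
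\end{abstract}

\section{Introduction}

Many problems of prediction and control under uncertainty require the moments of a nonlinear stochastic system. These moments obey linear equations, but the equations do not close. For $dX=-X^3dt+\sqrt2\,dW$, for instance,
\[
\tfrac{d}{dt}E[X^j]=j(j-1)E[X^{j-2}]-jE[X^{j+2}].
\]
A common remedy is to keep the first $n$ equations and set all cumulants of order above $n$ to zero. The case $n=2$ is the Gaussian closure \cite{whittle}. Higher orders are used in random vibration \cite{wulin}, chemical kinetics \cite{schnoerr}, interacting particle systems \cite{zagli} and quantum optics \cite{kerber}, in the hope that a large enough $n$ gives any desired accuracy. The accuracy of closures is one of the two main questions in Kuehn's review \cite{kuehn}, and rigorous criteria for the cumulant method are called for in \cite{kerber}.

It is classical that a cumulant sequence ending at an order $n>2$ belongs to no probability law; see \cite{hanggi}. This does not decide whether the mean and variance converge. The evidence on that question is numerical \cite{schnoerr,kerber,su}, and the closest work is by Bender, Karapoulitidis and Klevansky \cite{bkk1,bkk2}. Their zero-dimensional quartic Dyson--Schwinger equations are the stationary equations of the example above. By extrapolating computed roots, they found that the best variance tends to $0.663488\ldots$, while the true value is $0.675978\ldots$. They also showed that the true cumulants grow factorially, at a rate set by the first zero of the characteristic function, and they attributed the discrepancy to this growth. Later work proposed other truncations \cite{li,peng}. Growth at the true solution does not exclude nearby solutions whose high cumulants vanish, however, and we know of no earlier proof of non-convergence or formula for the limit.

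Our question is motivated by the study of policy evaluation by Goyal, Chakravorty, Wang and Mohamed \cite{goyal}. They observed that the Taylor coefficient equations of a deterministic system are triangular, so that they can be cut at any order, and that noise destroys this property by feeding high orders into low ones. They also traced the error of their sampling scheme to the factorial-exponential growth of its highest order term. The moment hierarchy has similar features. Although its low orders cannot be computed first, the stationary hierarchy is triangular in another sense: finitely many low moments determine all the others. A closure is thus a condition at the top order that selects these few numbers. We show that factorial-exponential growth at the top persists on a whole neighborhood of their true values, so that the closure must select something else.

The main results are these.

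1. Cumulant closure fails to converge to the stationary moments for every confining scalar cubic drift, for every drift $-x^d$ with odd $d\ge3$, and for an open set of full measure of confining drifts of each such degree.

2. For the isotropic cubic system in any dimension, the variance of every real isotropic steady state, of every order, lies below an explicit number $g_*$ that is smaller than the true variance.

3. This barrier is sharp. It is approached at an inverse square rate with an explicit constant, and complex solutions do no better in the limit.

4. In the scalar case with weak noise, the floor is exponentially small for one well and is half the true variance for two wells.

5. Even when started at the exact stationary cumulants, the closure of the cubic system predicts a negative even moment within a time that tends to zero with the order.

\textbf{Outline of Paper.} Section II defines the closure. Section III treats scalar polynomial drifts, and Section IV derives the exact floor. Section V covers weak noise and transients, and Section VI compares the theory with published computations. All proofs are in the Appendix.

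\section{Problem Formulation}

\textit{\textbf{System Model:}} Let $X_t\in\R^N$ satisfy
\begin{equation}\label{sde}
dX=f(X)\,dt+\sqrt{2\epsilon}\,dW,
\end{equation}
where $f$ is a polynomial, $\epsilon>0$, and $W$ is a standard Brownian motion. The generator is $L=f\cdot\nabla+\epsilon\Delta$. From now on, $E$ denotes expectation under the stationary law.

\textit{\textbf{Cumulant Closure:}} A polynomial $K$ on $\C^N$ with $K(0)=0$ defines a linear functional on polynomials by $\av{x^\alpha}_K=\partial^\alpha e^{K}(0)$. Thus $K$ plays the role of the cumulant generating function. The closure of order $n$ takes $\deg K\le n$ and imposes
\begin{equation}\label{closure}
\tfrac{d}{dt}\av{p}_K=\av{Lp}_K\quad\text{whenever }\deg p\le n .
\end{equation}
This is a polynomial ODE for the cumulants of order at most $n$. A \emph{steady state of order $n$} is a $K$ for which the right side of \eqref{closure} vanishes for all these $p$. Complex coefficients are allowed unless stated otherwise.

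\textit{\textbf{Convergence Problem:}} Can one choose a steady state of each order so that its moments tend to the stationary moments of \eqref{sde}? A negative answer rules out every selection rule, including selection by stability or by running \eqref{closure} to equilibrium.

\textit{\textbf{Notation:}} If $y$ is holomorphic near $0$ and $y(0)\ne0$, define $P_m(y)$ by
\[
-y'(z)/y(z)=\textstyle\sum_{m\ge1}P_m(y)z^{m-1}.
\]
When $y$ is a moment generating function, the $m$th cumulant is $-(m-1)!\,P_m(y)$. If $y$ is entire and has no zero on $|z|=\sigma$, the residue theorem gives
\begin{equation}\label{res}
P_m(y)=\sum_{|\zeta|<\sigma}\zeta^{-m}-\frac1{2\pi i}\oint_{|z|=\sigma}\frac{y'(z)}{y(z)}\frac{dz}{z^{m}},
\end{equation}
where $\zeta$ runs over the zeros of $y$. Zeros are always counted with multiplicity.

\section{Non-Convergence of Cumulant Closure}

Let $N=1$ and $f=-\epsilon V'$. Here $V$ is a real polynomial of even degree $d+1\ge4$ with positive leading coefficient, so the stationary density is proportional to $e^{-V}$. Integration by parts shows that $Z(z)=E[e^{zX}]$ solves
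\begin{equation}\label{ode}
V'(\partial_z)Z=zZ .
\end{equation}
For $c\in\C^{d-1}$, let $Z_c$ be the entire solution of \eqref{ode} with $Z_c(0)=1$ and $Z_c^{(j)}(0)=c_j$ for $1\le j<d$. The first lemma expresses the triangular structure.

\begin{lemma}\label{red}
Let $K$ be a steady state of order $n$, and put $c_j=\av{x^j}_K$. Then
\[
P_{n+1}(Z_c)=\dots=P_{n+d-1}(Z_c)=0.
\]
\end{lemma}
\noindent\emph{Proof:} Appendix A.

The second lemma says that the growth of the cumulants survives perturbations whose size does not depend on the order. It is a power sum estimate in the spirit of Tur\'an \cite{turan}.

\begin{lemma}\label{growth}
Let $Z$ be entire with $Z(0)=1$, and suppose that it has exactly $q\ge1$ zeros of least modulus $R$. For each $\rho>R$ there are $\eta>0$ and $n_0$ such that every entire $y$ with $\sup_{|z|\le2\rho}|y-Z|<\eta$ satisfies
\[
\max_{1\le j\le q}|P_{n+j}(y)|\ge\rho^{-n}\quad\text{for all }n\ge n_0 .
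\]
\end{lemma}
\noindent\emph{Proof:} Appendix B.

The function $Z(z)=E[e^{zX}]$ has order at most $(d+1)/d<2$. If it had no zeros, Hadamard's theorem would make $X$ constant. We may therefore define $q(V)\ge1$ as the number of its zeros of least modulus.

\begin{theorem}\label{main}
\textbf{Non-convergence.} Suppose that $q(V)\le d-1$. Then there are $\delta>0$ and $n_0$ such that every real or complex steady state $K$ of order $n\ge n_0$ satisfies
\begin{equation}\label{gap}
\max_{1\le j<d}\big|\av{x^j}_K-E[X^j]\big|\ge\delta .
\end{equation}
Moreover $q(V)=2$, so that \eqref{gap} holds, in each of these cases:

(a) $d=3$ and $V$ is arbitrary;

(b) $V$ is a positive multiple of $x^{d+1}$;

(c) $V$ lies outside a closed Lebesgue null set of coefficients.
\end{theorem}
\noindent\emph{Proof:} Appendix D.

\textbf{Discussion.} The closure asks $d-1$ consecutive cumulants to vanish. Near the true moments, one of any $q$ consecutive cumulants beyond order $n$ has size at least $n!\,\rho^{-n}$. The two facts are incompatible when $q\le d-1$. For a cubic drift, the error already appears in the mean or the variance.

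With one parameter, it is a familiar principle that zeros of sums of high powers accumulate only where dominant terms tie \cite{bkw}. Morris \cite{morris} used the nearest complex singularities in a similar way to explain the failure of polynomial truncations of renormalization group equations. Theorem~\ref{main} handles $d-1$ parameters and verifies the required condition on the zeros.

\begin{remark}
Theorem~\ref{main} also applies to any vector system in which one coordinate evolves autonomously by such a scalar equation. The closed equations for the cumulants of that coordinate are then the scalar ones.
\end{remark}

\section{An Exact Error Floor}

We now let $N\ge1$ be arbitrary and take
\begin{equation}\label{cubic}
f(x)=-(a+|x|^2)x,\qquad a\in\R .
\end{equation}
Rescaling $X$ by $\epsilon^{1/4}$, and time accordingly, replaces $(a,\epsilon)$ by $(a/\sqrt\epsilon,1)$. We therefore set $\epsilon=1$. The stationary density is proportional to $e^{-a|x|^2/2-|x|^4/4}$.

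Call $K$ \emph{isotropic} if it is invariant under the orthogonal group. For $N=1$ this means that $K$ is even. The flow \eqref{closure} preserves isotropy, and orders $2M$ and $2M+1$ coincide for such $K$. Put
\[
b_j=\frac{\av{|x|^{2j}}_K}{N(N+2)\cdots(N+2j-2)},\qquad b_0=1,
\]
so that $b_1$ is the variance of each coordinate. Averaging over the orthogonal group gives, with $s=k\cdot k$,
\begin{equation}\label{gen}
e^{K(ik)}=\sum_{j\ge0}b_j\frac{(-s/2)^j}{j!}.
\end{equation}
The same averaging reduces \eqref{closure} to $p=|x|^{2j}$, that is, to
\begin{equation}\label{hier}
\dot b_j=2j\,[\,b_{j-1}-ab_j-(N+2j)b_{j+1}\,],\quad 1\le j\le M .
\end{equation}

For $g\in\C$, let $y_g(s)$ be the series in \eqref{gen} formed from the solution of
\begin{equation}\label{rec}
(N+2j)b_{j+1}=b_{j-1}-ab_j\quad(j\ge1)
\end{equation}
with $b_0=1$ and $b_1=g$. An isotropic $K$ with variance $g$ is a steady state of order $2M$ exactly when $e^{K(ik)}=y_g(s)+O(s^{M+2})$. Since $K(ik)$ is a polynomial of degree at most $M$ in $s$, these steady states correspond one to one to the roots $g$ of
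\begin{equation}\label{root}
P_{M+1}(y_g)=0 .
\end{equation}

Two solutions of \eqref{rec} are explicit. Define $\varphi_a(k\cdot k)=E[e^{ik\cdot X}]$, and set
\[
\varphi(s)=\varphi_a(s),\qquad \psi(s)=\varphi_{-a}(-s).
\]
Let $v$ and $w$ be the stationary coordinate variances for the parameters $a$ and $-a$, respectively. The true moments satisfy \eqref{rec}, and the substitution $b_j\mapsto(-1)^jb_j$ changes the sign of $a$. Hence $\varphi=y_v$ and $\psi=y_{-w}$. By linearity, for $g\ne-w$,
\begin{equation}\label{tau}
y_g=\frac{\varphi+\tau\psi}{1+\tau},\qquad \tau=\frac{v-g}{g+w}.
\end{equation}
All Taylor coefficients of $\psi$ are positive, while $\varphi$ has the Lee--Yang property.

\begin{lemma}\label{LY}
For all $a$ and $N$, $\varphi(s)=\prod_{j\ge1}(1-s/s_j)$ with $0<s_1<s_2<\cdots$.
\end{lemma}
\noindent\emph{Proof:} Appendix C. The reality of the zeros is known \cite{simon,kozitsky}. We include a short proof that also gives simplicity.

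Put $h=-\psi/\varphi$. We show in Appendix E that $h$ has a unique minimizer $s_*$ on $(s_1,s_2)$. Define
\begin{equation}\label{gstar}
\tau_*=\frac1{h(s_*)},\qquad g_*=\frac{v-\tau_*w}{1+\tau_*},
\end{equation}
and $\beta=s_*^2h''(s_*)/h(s_*)$. Then $0<\tau_*<1$, $\beta>0$ and $g_*<v$.

\begin{theorem}\label{floor}
\textbf{Exact error floor.} For every $N\ge1$ and $a\in\R$, the isotropic steady states of order $2M$ have the following properties.

(i) For every $M\ge1$, each real one has variance $g<g_*$.

(ii) Real ones exist for all large $M$, and their largest variance is
\[
g_M=g_*-\frac{C_*}{(M+1)^2}+O(M^{-4}),
\]
where
\[
C_*=\frac{\pi^2\beta\tau_*(v+w)}{8(1+\tau_*)^2}.
\]
For each $\delta>0$, the number with variance in $(g_*-\delta,g_*)$ grows at least linearly in $M$.

(iii) The minimum of $|g-v|$ over all of them, real or complex, tends to $v-g_*$.
\end{theorem}
\noindent\emph{Proof:} Appendix E.

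\textbf{Discussion.} As $g$ decreases from $v$, the first two zeros of $y_g$ move toward each other, and they collide at $g=g_*$. Only after the collision do they form a complex pair whose powers can cancel in \eqref{res}. The true variance is characterized by the decay of $y_g$ at infinity. In the limit, the closure replaces that condition by a double zero at the finite point $s_*$.

\section{The Weak Noise and Transient Cases}

Weak noise corresponds to $|a|\to\infty$ in our normalization.

\begin{proposition}\label{weak}
Let $N=1$. As $a\to+\infty$,
\[
\log(v-g_*)=-(\tfrac12+o(1))a^2 .
\]
As $a\to-\infty$, $g_*/v\to\frac12$.
\end{proposition}
\noindent\emph{Proof:} Appendix F.

In the original units, the floor for a single well is $\exp(-(1+o(1))a^2/2\epsilon)$. No expansion in powers of $\epsilon$ can detect it, which is consistent with the good performance of closures near a stable equilibrium. For a double well, every real symmetric steady state misses asymptotically at least half of the variance, uniformly in the order.

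The growth at the top order also acts on the transient solution.

\begin{proposition}\label{trans}
Start the closure of order $2M$ for \eqref{cubic} at the true stationary cumulants. For every $T>0$ and all sufficiently large $M$, one of the moments $\av{|x|^{2j}}_K$, $1\le j\le M$, is negative at some time in $[0,T]$.
\end{proposition}
\noindent\emph{Proof:} Appendix G.

\section{Numerical Comparison}

For $N=1$ and $a=0$, we have $v=w=2\Gamma(\frac34)/\Gamma(\frac14)=0.675978\ldots$. Recurrence \eqref{rec} gives $y_g=A-gB$, with
\begin{align*}
A(s)&=1+\tfrac{s^2}{24}+\tfrac{s^4}{8064}+\cdots,\\
B(s)&=\tfrac s2\big(1+\tfrac{s^2}{120}+\tfrac{s^4}{86400}+\cdots\big).
\end{align*}
By \eqref{tau} and \eqref{gstar}, $g_*$ is the minimum of $A/B$ on $(s_1,s_2)$. Summing these series gives
\[
s_*\approx8.31,\qquad g_*\approx0.6634887,\qquad C_*\approx0.189 .
\]
The value of $g_*$ matches the extrapolated constant of \cite{bkk1}. The roots $g_M$ below are taken from \cite{bkk2}, and the last column is consistent with convergence to $C_*$ at the rate given by Theorem~\ref{floor}.
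\begin{center}
\begin{tabular}{ccc}
order $2M$ & $g_M$ & $(M+1)^2(g_*-g_M)$\\\hline
2 & 0.577350 & 0.345\\
4 & 0.632456 & 0.279\\
8 & 0.654350 & 0.228\\
14 & 0.660287 & 0.205\\
20 & 0.661853 & 0.198
\end{tabular}
\end{center}
No proof depends on these numerical values.

\section{Conclusions and Implications}

Cumulant closure is not a convergent method for stationary moments, even for a scalar system with a globally attracting equilibrium and arbitrarily weak noise. Agreement between successive orders is also no certificate of accuracy, since the values $g_M$ converge while their error tends to a positive number. The fault lies with the closure rule: for $N=1$ and $a>0$, discarding the highest raw moment in \eqref{rec} gives a convergent continued fraction for the true variance \cite{garcia}.

Three questions are not decided here. One is whether any drift in the exceptional null set of Theorem~\ref{main}, for $d\ge5$, admits convergent steady states. Another concerns steady states of fully coupled vector systems without symmetry. The last is whether low moments can converge on a fixed time interval despite Proposition~\ref{trans}.

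\onecolumn
\section*{APPENDIX: Detailed Proofs}

Throughout, $C$ denotes a constant that does not depend on the closure order.

\subsection*{A. Proof of Lemma \ref{red}}
We have $Lx^{j+1}=-\epsilon(j+1)(V'(x)x^j-jx^{j-1})$. A steady state of order $n$ therefore satisfies
\[
\av{V'(x)x^j}_K=j\av{x^{j-1}}_K,\qquad 0\le j\le n-1 .
\]
Since $V'$ has degree $d$, these equations successively determine the moments of orders $d,\dots,n+d-1$ from $c$. Differentiating \eqref{ode} $j$ times at $0$ gives the same equations for the derivatives of $Z_c$. Hence $Z_c=e^K+O(z^{n+d})$, and so $\log Z_c=K+O(z^{n+d})$. The claim follows because $\deg K\le n$. \done

\subsection*{B. Proof of Lemma \ref{growth}}
Choose $R<\rho_1<\rho_2<\sigma\le\rho$ so that $Z$ has no further zeros in $|z|\le\sigma$. For small $\eta$, we have $y(0)\neq0$, and Rouch\'e's theorem shows that $y$ has exactly $q$ zeros $\zeta_1,\dots,\zeta_q$ in $|z|\le\sigma$, all of modulus less than $\rho_1$. Cauchy's estimate gives $|y'/y|\le C$ on $|z|=\sigma$. By \eqref{res},
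\[
P_m(y)=u_m+O(\sigma^{-m}),\qquad u_m=\sum_{l=1}^q\zeta_l^{-m},
\]
uniformly in $y$.

Write $\prod_l(\lambda-\zeta_l)=\lambda^q+e_1\lambda^{q-1}+\dots+e_q$. Then $u_{m-1}+e_1u_m+\dots+e_qu_{m+q-1}=0$. The vectors $U_m=(u_m,\dots,u_{m+q-1})^{\top}$ thus satisfy $U_{m-1}=SU_m$, where $S$ is a companion matrix with eigenvalues $\zeta_l$ and uniformly bounded entries. On $|\lambda|=\rho_2$ we have $|\det(\lambda-S)|\ge(\rho_2-\rho_1)^q$. By Cramer's rule, $(\lambda-S)^{-1}$ is uniformly bounded there, and Cauchy's formula gives $\|S^m\|\le C\rho_2^m$. Consequently
\[
q=u_0\le\|S^{n+1}U_{n+1}\|_\infty\le C\rho_2^{\,n+1}\max_{1\le j\le q}|u_{n+j}| .
\]
Since $\rho_2<\sigma\le\rho$, the conclusion holds for all large $n$, uniformly in $y$. \done

\subsection*{C. Proof of Lemma \ref{LY}}
We first record how a multiple zero splits under a heat flow. This device is familiar from work on the de Bruijn--Newman constant \cite{csv}.

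\begin{lemma}\label{split}
Let $F(z,t)$ be entire and satisfy $F_t=\alpha(z)F_{zz}+\gamma(z)F_z$, with polynomials $\alpha,\gamma$. Suppose that $F(\cdot,t_0)$ has a zero of finite multiplicity $m\ge2$ at $z_0$, and that $\alpha_0=\alpha(z_0)>0$. As $\eta\to0$ in $\C$, the function $\eta^{-m}F(z_0+\eta u,t_0+\eta^2)$ converges, locally uniformly in $u$, to a polynomial of degree $m$ with $m$ distinct zeros on the imaginary axis.
\end{lemma}

\noindent\emph{Proof:} The derivative $\partial_z^j\partial_t^lF$ equals $\alpha^l\partial_z^{j+2l}F$ plus terms with fewer $z$-derivatives of $F$. At $(z_0,t_0)$, it therefore vanishes if $j+2l<m$ and equals $\alpha_0^l\partial_z^mF$ if $j+2l=m$. By Taylor's theorem, the limit is
\[
\partial_z^mF(z_0,t_0)\sum_{j+2l=m}\frac{\alpha_0^lu^j}{j!\,l!}.
\]
This is a nonzero multiple of $He_m(iu/\sqrt{2\alpha_0})$, and the Hermite polynomial $He_m$ has $m$ simple real zeros. \done

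\medskip
\emph{Positivity of the zeros.} For even integers $l>|a|$, put
\[
\rho_l(x)=\Big(1+\frac{|x|^2}{l}\Big)^{l^2/2}e^{-(l+a)|x|^2/2}
=\exp\Big(-\frac{a|x|^2}{2}-\frac12\int_0^{|x|^2}\frac{r\,dr}{1+r/l}\Big).
\]
These functions have Gaussian decay and decrease to $e^{-a|x|^2/2-|x|^4/4}$. By dominated convergence, their Fourier transforms, viewed as entire functions of $s=k\cdot k$, converge locally uniformly to a positive multiple of $\varphi$. The transform of $\rho_l$ is a positive multiple of $(l-\Delta)^{l^2/2}e^{-\gamma|k|^2}$, where $\gamma=1/(2l+2a)$.

Suppose that $u(k)=Q(|k|^2)e^{-\gamma|k|^2}$, where $Q$ is real, has degree $m\ge0$, and has $m$ simple positive zeros. Then $(l-\Delta)u=\tilde Q(|k|^2)e^{-\gamma|k|^2}$, where $\tilde Q$ has degree $m+1$ and its leading coefficient is $-4\gamma^2$ times that of $Q$. The zeros of $Q$ divide $\R^N$ into $m+1$ radial regions on which $u$ alternates in sign. In each region, $|u|$ attains an interior maximum. There $u\Delta u\le0$, so $(l-\Delta)u$ has the sign of $u$. Thus $\tilde Q$ has $m$ zeros between the squared radii of these points. It has one more beyond the last point, since its sign at $+\infty$ is opposite to that of $Q$.

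By induction, the transform of $\rho_l$ has only positive zeros in $s$. Hurwitz's theorem and $\varphi(0)=1$ give the same for $\varphi$.

\emph{Product formula.} We have $|\varphi(s)|\le E[e^{|s|^{1/2}|X|}]\le Ce^{C|s|^{2/3}}$, so Hadamard's theorem gives the product. It is infinite because no Taylor coefficient of $\varphi$ vanishes.

\emph{Simplicity.} The function $\Phi(s,a)=\int e^{ik\cdot x-a|x|^2/2-|x|^4/4}dx$ is entire and satisfies $\Phi_a=\frac12\Delta_k\Phi=2s\Phi_{ss}+N\Phi_s$. Suppose that $\Phi(\cdot,a)$ had a multiple zero $s_0>0$. By Lemma~\ref{split} and Hurwitz's theorem, $\Phi(\cdot,a+\eta^2)$ would have a non-real zero for small real $\eta\neq0$. This contradicts the first step. \done

\subsection*{D. Proof of Theorem \ref{main}}
The function $Z_c$ is affine in $c$, and it equals $Z$ when $c$ is the vector of true moments. Apply Lemma~\ref{growth} to $Z$ with $\rho=2R$. There is $\delta>0$ such that its hypothesis holds for $y=Z_c$ whenever $\max_j|c_j-E[X^j]|<\delta$. For such $c$ and $n\ge n_0$, one of $P_{n+1}(Z_c),\dots,P_{n+q}(Z_c)$ is nonzero. Since $q\le d-1$, Lemma~\ref{red} shows that $c$ does not come from a steady state of order $n$. This proves \eqref{gap}.

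(a) Translating $X$ multiplies $Z$ by an exponential, and scaling $X$ dilates its zeros. Neither operation changes $q$. We may thus assume that $V=x^4/4+ax^2/2-bx$. Then $Z(z)=\varphi(-(z+b)^2)/\varphi(-b^2)$, with $N=1$. By Lemma~\ref{LY}, the zeros are the simple zeros $-b\pm i\sqrt{s_j}$, so $q=2$.

(b) For every integer $m\ge1$, the Fourier transform of $e^{-x^{2m}}$ has only real, simple zeros \cite{kkk}. Since $Z$ is even, $q=2$.

(c) The function $Z$ is positive on $\R$, so its zeros come in non-real conjugate pairs. If $q(V)=2$, the nearest zeros are therefore one simple conjugate pair. By Hurwitz's theorem this persists under small changes of $V$. Hence the set $\{q\ne2\}$ is closed.

Fix $V$, and let $F(z,t)=\int e^{zx+tx^2-V(x)}dx$. This function is entire and satisfies $F_t=F_{zz}$. Suppose that $z_0$ is a zero of multiplicity $m\ge2$ for some real $t_0$. For $t$ near $t_0$, exactly $m$ zeros lie in a fixed small disc about $z_0$. For $t\ne t_0$ they are all simple, by Lemma~\ref{split} with $\eta^2=t-t_0$. The multiple zeros thus form a discrete subset of $\C\times\R$. So for all but countably many real $t$, every zero of $F(\cdot,t)$ is simple.

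Fix such a $t$. The potential $V-tx^2-bx$ has generating function $F(z+b,t)/F(b,t)$. Two distinct points of the upper half plane are equidistant from at most one real $b$. For all but countably many $b$, the function $F(\cdot,t)$ therefore has a unique zero nearest to $b$ in the upper half plane, and then $q=2$. We have shown that $\{q\ne2\}$ meets each plane $\{V-tx^2-bx:t,b\in\R\}$ in a null set. Fubini's theorem completes the proof. \done

\subsection*{E. Proof of Theorem \ref{floor}}
Write $m=M+1$ and $Y_\tau=\varphi+\tau\psi=\varphi\,(1-\tau h)$. By \eqref{root} and \eqref{tau}, we must locate the roots of $P_m(Y_\tau)=0$, where
\begin{equation}\label{gtau}
g=-w+\frac{v+w}{1+\tau}.
\end{equation}

\emph{A positive Laurent series.} On the annulus $s_1<|s|<s_2$, Lemma~\ref{LY} gives
\[
h(s)=\psi(s)\,\sum_{l\ge1}\Big(\frac{s_1}{s}\Big)^{l}\,\prod_{j\ge2}\Big(1-\frac{s}{s_j}\Big)^{-1}.
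\]
All Laurent coefficients of $h$ are therefore strictly positive. It follows that $|h(s)|\le h(|s|)$, with equality only for $s>0$. It also follows that $\log h(e^u)$ has a positive second derivative, since this derivative is the variance of a nondegenerate law on the integers. As $h\to\infty$ at $s_1$ and $s_2$, the minimizer $s_*$ is unique and $\beta>0$. Finally, $\tau_*<1$ because $|\varphi|\le1<\psi$ on $(0,\infty)$.

\emph{Proof of (i).} The range $g\ge g_*$ corresponds to $-1<\tau\le\tau_*$. We show that $P_m(Y_\tau)>0$ throughout this range, for every $m\geq1$.

For $-1<\tau\le0$, near $s=0$ we have
\[
-\log Y_\tau=-\log\varphi+\sum_{l\ge1}\frac{|\tau|^l}{l}\Big(\frac\psi\varphi\Big)^l .
\]
Both $\psi$ and $1/\varphi$ have positive Taylor coefficients. Hence $P_m(Y_\tau)\ge P_m(\varphi)=\sum_js_j^{-m}>0$.

For $0<\tau<\tau_*$, we have $|\tau h|<1$ on $|s|=s_*$. By Rouch\'e's theorem, $Y_\tau$ has exactly one zero $\zeta(\tau)$ in $|s|\le s_*$. Since $Y_\tau(s_1)>0>Y_\tau(s_*)$, this zero lies in $(s_1,s_*)$. We expand $\log(1-\tau h)$ on the circle, as in the Wiener--Hopf factorization for random walks \cite{spitzer}. Applying \eqref{res} to both $Y_\tau$ and $\varphi$, with $\sigma=s_*$, gives
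\[
P_m(Y_\tau)=\zeta(\tau)^{-m}+\sum_{j\ge2}s_j^{-m}+m\sum_{l\ge1}\frac{\tau^l}{l}\,[s^m]h^l\ \ge\ s_*^{-m}.
\]
Here $[s^m]$ denotes the Laurent coefficient on the annulus. By continuity, the lower bound also holds at $\tau=\tau_*$. This proves (i).

\emph{Proof of (ii).} As $\tau\uparrow\tau_*$, the equation $h(\zeta(\tau))=1/\tau$ forces $\zeta(\tau)\to s_*$. By Hurwitz's theorem, $Y_{\tau_*}$ has no zero in $|s|<s_*$. On $|s|=s_*$ its only zero is $s_*$, and this zero is double because $\beta>0$. Choose $\sigma\in(s_*,s_2)$ such that $Y_{\tau_*}$ has no other zero in $|s|\le\sigma$. For $\tau$ near $\tau_*$, the function $Y_\tau$ has exactly two zeros in this disc, and $Y_\tau'/Y_\tau$ is uniformly bounded on its boundary.

Near $u=0$, write
\[
\log\frac{h(s_*e^u)}{h(s_*)}=\frac\beta2\chi(u)^2,\qquad\chi(u)=u+O(u^2),
\]
where $\chi$ is holomorphic with real coefficients. Let $U$ be its local inverse. For $\tau=\tau_*e^{\beta t^2/2}$ and $0\le t\le t_0$, with $t_0$ small, the two zeros are $\zeta_\pm=s_*e^{U(\pm it)}$. They are complex conjugates. Their arguments are $\pm\theta(t)$, where $\theta(t)=\operatorname{Im}U(it)=t+O(t^3)$ is increasing. Formula \eqref{res} gives
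\begin{equation}\label{cos}
|\zeta_+|^mP_m(Y_\tau)=2\cos(m\theta(t))+O(\vartheta^m)
\end{equation}
for some $\vartheta<1$, uniformly on $[0,t_0]$.

For large $m$, the expression \eqref{cos} changes sign between consecutive points at which $m\theta(t)$ is a multiple of $\pi$. This gives at least a constant times $m$ roots in any fixed interval $(0,t_1)\subset(0,t_0)$. The first root $t_m$ satisfies $m\theta(t_m)=\pi/2+O(\vartheta^m)$, so $t_m=\pi/(2m)+O(m^{-3})$. The corresponding parameter is
\[
\tau=\tau_*+\frac{\pi^2\beta\tau_*}{8m^2}+O(m^{-4}).
\]
By (i), it gives the largest real root $g$. Substitution in \eqref{gtau} proves (ii).

\emph{Proof of (iii).} Let $0<D<v-g_*$. If $g\in\C$ and $|g-v|\le D$, then
\[
|\tau|\le\tau_0:=\frac{D}{v+w-D}<\frac{v-g_*}{g_*+w}=\tau_* .
\]
Choose $\sigma_0\in(s_1,s_*)$ with $\tau_0h(\sigma_0)<1$. Apply Rouch\'e's theorem on the circles of radii $\sigma_0$ and $s_*$. It shows that $Y_\tau$ has exactly one zero in $|s|\le s_*$, and that this zero has modulus less than $\sigma_0$. By \eqref{res},
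\[
|P_m(Y_\tau)|\ge\sigma_0^{-m}-Cs_*^{-m}>0
\]
for all large $m$, uniformly in $|\tau|\le\tau_0$. The disc $|g-v|\le D$ is thus eventually free of roots. Together with (ii), this proves (iii). \done

\subsection*{F. Proof of Proposition \ref{weak}}
We use the identity $v-g_*=(v+w)\tau_*/(1+\tau_*)$.

\emph{The limit $a\to-\infty$.} Laplace's method gives $v\sim|a|$ and $w\to0$. It also gives $\varphi(s/|a|)\to\cos\sqrt s$ and $\psi(s/|a|)\to1$, locally uniformly on $\C$. By Hurwitz's theorem, $|a|s_1\to\pi^2/4$ and $|a|s_2\to9\pi^2/4$. Hence $1>\tau_*\ge1/h(\pi^2/|a|)\to1$, and $g_*/v\to\frac12$.

\emph{A global formula for $\tau_*$.} For $N=1$, integration by parts shows that $y(k)=Y_{\tau_*}(k^2)$ solves $y'''-ay'=ky$. Therefore
\[
H=\tfrac12(y')^2-yy''+\tfrac a2y^2\qquad\text{satisfies}\qquad H'=-ky^2 .
\]
At the double zero $k_*=\sqrt{s_*}$ we have $H=0$, so $H<0$ for $k>k_*$. Since $H\ge0$ at every zero of $y$, there is no zero beyond $k_*$. By Appendix E there is none in $[0,k_*)$ either. Thus $y\ge0$ on $[0,\infty)$, and
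\begin{equation}\label{global}
\tau_*=\max_{s\ge0}\big(-\varphi(s)/\psi(s)\big).
\end{equation}

\emph{The limit $a\to+\infty$.} Put $\lambda=a^2$ and $s=a^3\kappa^2$, with $\kappa\ge0$. Then $\varphi(s)=I(\kappa)/I(0)$, where
\[
I(\kappa)=\int_\R e^{\lambda(i\kappa x-x^2/2-x^4/4)}dx,\qquad I(0)\sim\sqrt{2\pi/\lambda}.
\]
Shifting the contour to $x=u+i\xi$ gives
\begin{equation}\label{shift}
I(\kappa)=e^{\lambda(-\kappa\xi+\xi^2/2-\xi^4/4)}\int_\R e^{\lambda[\,i(\kappa-\xi+\xi^3)u-(1-3\xi^2)u^2/2-i\xi u^3-u^4/4\,]}\,du .
\end{equation}
Let $\xi_c=1/\sqrt3$ and $\kappa_c=\xi_c-\xi_c^3$. At $(\kappa_c,\xi_c)$, the prefactor in \eqref{shift} equals $e^{-\lambda/12}$. The function $\psi(s)$ increases with $\kappa$, and Laplace's method gives
\[
\lambda^{-1}\log\psi(s)\to G(\kappa):=\max_{x\in\R}\,(\kappa x+x^2/2-x^4/4)-\tfrac14 .
\]
The function $G$ is continuous. At $\kappa_c$ the maximizer is $2/\sqrt3$, and $G(\kappa_c)=5/12$.

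For the upper bound, fix a small $\delta>0$. If $\kappa\le\kappa_c-\delta$, choose $\xi\in[0,\xi_c)$ with $\xi-\xi^3=\kappa$. Then $1-3\xi^2$ is bounded away from zero. The substitution $u=t/\sqrt\lambda$ shows that the integral in \eqref{shift} is asymptotic to $\sqrt{2\pi/(\lambda(1-3\xi^2))}$, uniformly in $\kappa$. So $\varphi>0$ on this range for large $\lambda$. If $\kappa\ge\kappa_c-\delta$, the choice $\xi=\xi_c$ gives $|I(\kappa)|\le e^{\lambda(-1/12+\delta)}$ for large $\lambda$. By \eqref{global},
\[
\limsup\lambda^{-1}\log\tau_*\le-\tfrac1{12}+\delta-G(\kappa_c-\delta),
\]
and the right side tends to $-\frac12$ as $\delta\to0$.

For the lower bound, take $\kappa=\kappa_c+\omega\lambda^{-2/3}$, $\xi=\xi_c-\lambda^{-1/3}$ and $u=\lambda^{-1/3}t$. By dominated convergence, $\lambda^{1/3}$ times the integral in \eqref{shift} tends to
\[
\int_\R e^{\,i(\omega+3\xi_c)t-3\xi_ct^2-i\xi_ct^3}dt
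=e^{-\omega-\xi_c}\int_{\R-i}e^{\,i\omega t-i\xi_ct^3}dt
=2\pi\,3^{-1/6}e^{-\omega-\xi_c}\operatorname{Ai}(-3^{-1/6}\omega).
\]
Fix $\omega$ such that this value of the Airy function is negative. At the corresponding point $s$, we have $-\varphi(s)=e^{-\lambda/12+o(\lambda)}$ and $\psi(s)=e^{5\lambda/12+o(\lambda)}$. By \eqref{global} and the upper bound, $\tau_*=e^{-\lambda/2+o(\lambda)}$. Since $v+w\sim a$, the result follows. \done

\subsection*{G. Proof of Proposition \ref{trans}}
It suffices to treat small $T\le1$, and we take $M\ge3$. The solution is isotropic and obeys \eqref{hier}. Suppose that $b_1,\dots,b_M\ge0$ on $[0,T]$ for as long as the solution exists.

The stationary law has sub-Gaussian tails, so $b_j(0)\le B_0^j$ for $j\le M$, with $B_0\ge1$ independent of $M$. For $j\le M-1$, equation \eqref{hier} gives $\dot b_j\le2j(b_{j-1}+|a|b_j)$. Induction on $j$ then gives $b_j(t)\le B(t)^j$, where $\dot B=2+2|a|B$ and $B(0)=B_0$. Put $B_1=B(1)$.

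Let $c_j=b_j(-1/2)^j/j!$ and $\hat y(s,t)=\sum_{j\le M-1}c_js^j$. The coefficient of $s^{M+1}$ in the logarithm of \eqref{gen} is zero, which means that
\begin{equation}\label{top}
P_{M+1}(\hat y)=(M+1)(c_{M+1}-c_1c_M).
\end{equation}
In particular, for fixed $M$, the moment $b_{M+1}$ is an affine function of $b_M$ with bounded coefficients. The solution therefore exists on all of $[0,T]$.

For $1\le j\le M-2$, equation \eqref{hier} gives $|\dot b_j|\le Cj^2B_1^j$. Hence
\[
\sup_{|s|\le2s_*,\ t\le T}|\hat y(s,t)-\varphi(s)|\le CT+o(1)\qquad(M\to\infty),
\]
with $C$ independent of $T$. For small $T$ and large $M$, the polynomial $\hat y(\cdot,t)$ thus has exactly one zero in $|s|\le s_*$, and this zero is close to $s_1$. It is real because $\hat y$ has real coefficients. By \eqref{res},
\begin{equation}\label{low}
P_{M+1}(\hat y)\ge s_*^{-M}\quad\text{on }[0,T]
\end{equation}
for all large $M$.

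On the other hand, integrating \eqref{hier} with $j=M-1$ gives $\int_0^Tb_M\,dt\le CB_1^M$. Now multiply the equation with $j=M$ by $t(T-t)$ and integrate by parts. Since $b_M\ge0$, this gives
\[
\Big|\int_0^Tt(T-t)\,b_{M+1}\,dt\Big|\le CB_1^M .
\]
Combining these two bounds with \eqref{top} and \eqref{low}, we obtain
\[
\frac{T^3}{6}\,s_*^{-M}\le\int_0^Tt(T-t)\,P_{M+1}(\hat y)\,dt\le\frac{C(M+1)B_1^M}{M!},
\]
which is false for large $M$. \done

\end{document}
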